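# Backlog-Weighted Backpressure in Multihop Wireless Networks: A Sharp Route-Length Threshold for Power-Law Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queue Weighted Discrete Review multiplies the backpressure of each flow by a nondecreasing function $w$ of that flow's end-to-end backlog. We ask how steep $w$ may be, assuming fixed routes, a finite-state i.i.d. channel and exact maximization. For $n\ge2$, the weight $x^\alpha$, or any weight regularly varying with index $\alpha$, is throughput optimal on all networks with routes of at most $n$ hops if and only if $\alpha\le 2/(\sqrt n-1)$. A linear weight is thus safe with nine hops and unsafe with ten. The unstable networks use only node-exclusive interference, with fading that is correlated across links. For bounded smooth weights, the fluid model drains on all networks with such routes if and only if $xw'(x)/w(x)$ never exceeds the same threshold.

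## I. Introduction and Literature Review

Backpressure stabilizes a multihop network at every arrival rate in the interior of the capacity region [3], but it takes no account of end-to-end delay requirements. By Little's law, the mean delay of a flow is determined by its total backlog along the route. Krishnan and Sharma [1], [2] therefore multiply each differential backlog of a flow by a logistic function of that total. Their policy in [1] is called Queue Weighted Discrete Review (QWDR). A steeper weight reacts more strongly to a missed target, so it is natural to ask how much steepness a network can tolerate.

The usual stability arguments do not settle this. They cover weights that act on each queue separately [4], [5], and coupled weights that form the gradient of a potential [6]–[8]. On a route with two or more hops, the QWDR field $w(q_1+\dots+q_n)\,q$ is not a gradient unless $w$ is constant.

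A criterion for non-gradient fields is stated in [9, Theorem 4.1]. It asks that the normalized field vary slowly at large backlogs and be small on short queues. The weight $x^\alpha$ has both properties for every $\alpha$, so our results show that they do not suffice in the present model. MaxWeight without the downstream term is known to be unstable in some multihop networks [10]. Our examples keep that term, and they are stable when $w\equiv1$.

Let $\alpha_n=2/(\sqrt n-1)$. Our contributions, all for nondecreasing weights and exact maximization, are as follows.

- For regularly varying weights of index $\alpha$ and $n\ge2$, throughput optimality on all networks with routes of at most $n$ hops holds exactly when $\alpha\le\alpha_n$ (Theorem 3). Above the threshold we prove transience of the stochastic network.
- For bounded $C^2$ weights, the fluid model with state-dependent weights drains on all such networks exactly when $\sup_x xw'(x)/w(x)\le\alpha_n$ (Theorem 2). The weights simulated in [1] violate this already for $n=2$. The fluid argument of [1] therefore fails in general, although its stability conclusion for fixed logistic weights is correct.
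- Weights of index $\alpha$ retain at least the fraction $2/(2+\alpha)$ of the capacity region, whatever the route lengths (Theorem 4).

Our Lyapunov function is the one that Hofbauer and Sandholm use for best response dynamics in stable games [11]. A similar function appears in [10]. The instability is a rotation, in the spirit of Shapley's cycles in fictitious play [12], and we analyse it through its first harmonic, as in the describing function method. The passage from fluid to stochastic stability follows [4], [13].

Section II gives the model. Section III derives the fluid limit and a condition for it to drain. Section IV constructs the unstable networks, and Section V proves the results on throughput. Section VI gives numerical values and Section VII concludes.

## II. System Model and Problem Formulation

The network is a finite directed graph, and time is slotted. Each flow $f$ has one source, its own destination and a fixed route of $n_f$ links. Its queues along the route are $Q^f=(Q^f_1,\dots,Q^f_{n_f})$. Its arrivals are i.i.d. across slots, with mean $\lambda_f>0$ and finite variance. They are independent of the other flows and of the channel. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm.

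The channel has finitely many states $m$, with probabilities $\pi_m>0$. Each state gives every link a nonnegative integer rate. A schedule activates at most one link from each interference set and assigns each active link to one flow. Interference is *node-exclusive* if two links conflict exactly when they share a node.

Let $\mathcal S_m$ be the convex hull of the service vectors $(s^f_i)$ available in state $m$, and let $\Gamma=\sum_m\pi_m\mathcal S_m$. These sets are closed under decreasing coordinates towards zero. Let $\boldsymbol\lambda$ have the entry $\lambda_f$ on every hop of flow $f$. We call $\lambda$ *admissible* if some $s\in\Gamma$ exceeds $\boldsymbol\lambda$ in every coordinate. The admissible rates form the interior of the capacity region.

A *weight* is a nondecreasing function $w_f:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. Define
$$p^f(q)=w_f(|q^f|)\,q^f,\qquad d^f_i=p^f_i-p^f_{i+1},\qquad (Ds)^f_i=s^f_i-s^f_{i-1},$$
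with $p^f_{n_f+1}=s^f_0=0$. We call $d^f_i$ the *pressure* of the hop. Note that $\langle d,s\rangle=\langle p,Ds\rangle$, and that $D^{-1}$ takes partial sums along each route.

The review times are $T_0=0$ and
$$T_{k+1}=T_k+\big\lceil\max\big(1,\log(1+k_0|Q(T_k)|)\big)\big\rceil .$$
Here $k_0\ge0$ is arbitrary, and $k_0=0$ gives slot-by-slot scheduling. As in [1], a fresh independent channel state is drawn for each review period.

At $T_k$, QWDR observes this state and chooses a schedule whose service vector $\sigma$ maximizes
$$\langle d(Q(T_k)),\sigma\rangle. \tag{1}$$
Hops with nonpositive pressure stay idle, and ties are broken by a fixed rule. The schedule is held until $T_{k+1}$, and an active hop sends as many packets as its rate and its queue allow. We assume that (1) is maximized exactly, and do not analyse the approximate distributed solver of [1].

The sequence $Q(T_k)$ is a Markov chain. It is *stable* if the return time to some finite set, counted in slots, has finite mean from every state. The policy is *throughput optimal* on a network if the chain is stable for every admissible $\lambda$.

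We measure the steepness of a differentiable weight by its *elasticity*
$$E(x)=xw'(x)/w(x).$$

## III. Fluid Limit

**Definition 1.** For continuous weights, a *fluid solution* is a Lipschitz path $q(t)\ge0$ such that, for almost every $t$,
$$\dot q=D(\boldsymbol\lambda-s(t)),\qquad s(t)\in\arg\max_{s\in\Gamma}\langle d(q(t)),s\rangle. \tag{2}$$
The fluid model *drains* if $q(t)\to0$, uniformly over solutions that start in any given bounded set.

Equivalently, $s=\sum_m\pi_m\sigma^m$, where $\sigma^m$ maximizes $\langle d,\cdot\rangle$ over $\mathcal S_m$. Given $s(t)\in\Gamma$, the maximality in (2) is also equivalent to
$$\int_0^T\langle d(q),s\rangle\,dt=\int_0^T\max_{s'\in\Gamma}\langle d(q),s'\rangle\,dt\quad\text{for all }T. \tag{3}$$
Hence uniform limits of fluid solutions are fluid solutions.

**Lemma 1.** *For each large $R$, run QWDR with weights $w_f^R$. Suppose that $xw^R_f(Rx)\to xw_f(x)$ uniformly on compact sets, where the $w_f$ are continuous weights. Fix a compact set $\mathcal U$ and $T,\epsilon>0$. Uniformly over $Q(0)\in R\,\mathcal U$, with probability $1-O(R^{-1}\log R)$ there is a fluid solution with $q(0)\in\mathcal U$ and*
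$$\sup_{t\le T}\|Q(\lfloor Rt\rfloor)/R-q(t)\|\le\epsilon .$$

*Proof.* Let $A_f(t)$ count the arrivals of flow $f$, and let $C_m(t)$ count the slots spent in state $m$. Let $\mathcal A_\delta$ be the event that
$$|A_f(t)-\lambda_ft|\le\delta R,\qquad |C_m(t)-\pi_mt|\le\delta R$$
for all $f$, $m$ and $t\le RT$.

By Kolmogorov's inequality, the arrival bounds fail with probability $O(1/R)$. While they hold, review periods have length $O(\log R)$. Stop the martingale $C_m(T_k)-\pi_mT_k$ once $T_k\ge RT$ or an arrival bound has failed. The stopped martingale has variance $O(R\log R)$. Doob's inequality gives $\mathbb P(\mathcal A_\delta)=1-O(R^{-1}\log R)$ for each fixed $\delta$.

We claim that $\mathcal A_\delta$ implies the conclusion when $\delta$ is small and $R$ is large. Otherwise, take offending sample paths with $\delta\to0$ and $R\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence the scaled cumulative services converge uniformly to some $\int_0^ts$, and the scaled queues converge to some $q$. The limit satisfies $\dot q=D(\boldsymbol\lambda-s)$ and $s\in\Gamma$ almost everywhere.

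The pressures at the latest review, divided by $R$, converge uniformly to $d(q(t))$. An active hop sends less than its rate only if its queue was $O(\log R)$ at that review, in which case its scaled pressure is $o(1)$. Summing the maximal values of (1) over slots therefore gives (3) in the limit. So $q$ is a fluid solution, a contradiction. ∎

Taking $w^R_f=w_f(\cdot/R)$, the same argument shows that fluid solutions exist from every initial state.

**Theorem 1.** *Let each $w_f$ be continuous, and $C^1$ on $(0,\infty)$ with bounded elasticity $E_f$. If*
$$(\sqrt{n_f}-1)\sup_xE_f(x)\le2\quad\text{for every }f,$$
*then the fluid model drains for every admissible $\lambda$.*

*Proof.* Consider
$$V(q)=\max_{s\in\Gamma}\langle d(q),s-\boldsymbol\lambda\rangle .$$
For small $\epsilon>0$, the vector $s^f_i=\lambda_f+i\epsilon$ lies in $\Gamma$. Thus
$$V(q)\ge\epsilon|p(q)|=\epsilon\sum_fw_f(|q^f|)\,|q^f|. \tag{4}$$
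So $V$ has compact sublevel sets and vanishes only at $0$.

At $x\ne0$, the Jacobian of $x\mapsto w_f(|x|)x$ is
$$w_f(|x|)\big(I+E_f(|x|)\,u\mathbf 1^{\mathsf T}\big),\qquad u=x/|x|. \tag{5}$$
It is bounded on bounded sets, so $p$ and $V$ are locally Lipschitz.

Let $t>0$ be a time at which (2) holds and $q$, $p(q)$, $V(q)$ are differentiable. For every $t'$,
$$V(q(t'))\ge\langle d(q(t')),s(t)-\boldsymbol\lambda\rangle=-\langle p(q(t')),\dot q(t)\rangle,$$
with equality at $t'=t$. Both sides therefore have the same derivative at $t$, which gives
$$\dot V=-\sum_f\langle\dot p^f,\dot q^f\rangle. \tag{6}$$

We show that the term of flow $f$ is positive whenever $v=\dot q^f\ne0$. An empty queue has zero derivative, so $q^f\ne0$. The eigenvalues of the symmetric part of $u\mathbf 1^{\mathsf T}$ are at least $\frac12(1-\sqrt{n_f}\|u\|)$. By (5),
$$\langle\dot p^f,v\rangle\ge w_f\Big(1-\tfrac12E_f\big(\sqrt{n_f}\,\|u\|-1\big)\Big)\|v\|^2 .$$
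This is positive if $\|u\|<1$. If $\|u\|=1$, the flow has only one nonempty queue and $v$ is supported on it. Then $\langle\dot p^f,v\rangle=w_f(1+E_f)\|v\|^2>0$.

Thus $V$ is nonincreasing. If it is constant on an interval, then $\dot q=0$ almost everywhere there, and so $V=-\langle p,\dot q\rangle=0$.

Suppose that the model does not drain. Then there are $0<c<C$ and solutions $q_k$ with $c\le V\le C$ on $[0,k]$. Each $q_k$ has a unit interval on which $V$ falls by at most $C/k$. A subsequence of these pieces converges to a solution on which $V$ is a positive constant. We have just shown that this is impossible. ∎

## IV. Construction of Unstable Networks

Fix $n\ge2$. In this section all flows have the same weight $w$, of one of two kinds.

- **(P)** $w(x)=x^\alpha$ with $\alpha>\alpha_n$.
- **(B)** $w$ is bounded and continuous, is $C^2$ on $(0,\infty)$, and has $\sup E>\alpha_n$.

We first show that a node-exclusive network can imitate a prescribed finite menu of service vectors. We then design a menu that sustains a rotation.

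Rational link rates are allowed during the construction. Multiplying all link and arrival rates by a common denominator makes the link rates integers, and only changes the time scale of fluid solutions.

### A. Imitating a Menu of Service Vectors

Take $N$ *main flows* on node-disjoint routes of $n$ hops, and let $x\in\mathbb R^{nN}_+$ be their state. Let $K_1,\dots,K_J\in\mathbb R^{nN}$ be rational vectors with a strictly positive convex combination. Let $\mathcal Q$ be a compact set of main states on which all pressures are positive.

**Lemma 2.** *There are $\pi_0>0$ and a box $\mathcal B=\prod_k[0,X_k]$, with all $X_k\ge1$, having the following property. For every large integer $M$ there is a node-exclusive network with admissible arrival rates, consisting of the main flows and auxiliary two-hop flows, and there is a time $\tau=O(1/M)$.*

*Consider any fluid solution of this network whose auxiliary queues start in $\mathcal B$. For as long as $x(t)$ stays in $\mathcal Q$, the auxiliary queues stay in $\mathcal B$ and*
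$$x(t)=x(0)-\pi_0\int_\tau^{\max(t,\tau)}\sum_j\zeta_j(t')K_j\,dt'+O(1/M). \tag{7}$$
*Here $\zeta(t)$ is a probability vector supported on indices that maximize $\langle p(x(t)),K_j\rangle$ to within $O(1/M)$. The implied constants do not depend on $M$, on $t$ or on the solution.*

*Proof.* The auxiliary queues will compute the scores $\langle p,K_j\rangle$ by repeated addition. Number the main links $\ell=1,\dots,nN$. Choose a rational $\mu_0>0$ so large that each vector $\mu_j=\mu_0\mathbf 1+D^{-1}K_j$ is strictly positive.

*The graph.* Add a hub node and new nodes $\nu_{j\ell}$. For each $j$, add the following links, called *gates*.

- The copy gate $\mathsf c_{j\ell}$ runs from the tail of $\ell$ to $\nu_{j\ell}$. Its *input* is $\ell$.
- For $\ell\ge2$, the adder $\mathsf a_{j\ell}$ runs from $\nu_{j,\ell-1}$ to $\nu_{j\ell}$. Its inputs are $\mathsf a_{j,\ell-1}$ and $\mathsf c_{j\ell}$, where $\mathsf a_{j1}$ means $\mathsf c_{j1}$.
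- The output gate $\mathsf o_j$ runs from $\nu_{j,nN}$ to the hub. Its input is $\mathsf a_{j,nN}$.

A gate shares a node with each of its inputs, and the two inputs of an adder are disjoint. Each gate $g$ is the first hop of its own flow, with queue $q_g$. The second hop is an *exit link* to a new destination.

*The channel.* There are three types of state. Links that are not mentioned have rate zero.

- In the *master state*, of probability $\pi_0$, all output gates have rate $M$.
- In the *state of gate $g$*, of probability $\pi_g$, the gate and its inputs have rate $M$. The one exception is that the input $\ell$ of $\mathsf c_{j\ell}$ has rate $\mu_{j\ell}$.
- Every main link and every exit link has a *private state*, of probability $\pi_0$, in which it alone has positive rate. For an exit link this rate is $2M/\pi_0$.

Put $\pi_g=3\pi_0$ for output gates, and $\pi_{g'}=3\pi_g$ when the gate $g'$ is an input of $g$. Normalization then fixes $\pi_0$, independently of $M$. The flow of gate $g$ has arrival rate $\frac23M\pi_g$.

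Let $\mathcal G_{j\ell}$ be the chain of gates from $\mathsf c_{j\ell}$ to $\mathsf o_j$ in which each gate is an input of the next. Put
$$\bar s_\ell=\sum_j\mu_{j\ell}\sum_{g\in\mathcal G_{j\ell}}\pi_g/3,$$
and fix a rational $\bar s>\max_\ell\bar s_\ell$. The private rate of $\ell$ is $(\bar s-\bar s_\ell)/\pi_0$. Each main flow has arrival rate $\bar s+\pi_0\mu_0$. In particular, $\dot x$ is bounded independently of $M$.

*Bounds on the auxiliary queues.* Call rate times pressure the *bid* of a link. In the state of $g$, let $Z_g=Md_g$ be the bid of $g$, and let $I_g$ be the sum of the positive parts of the bids of its inputs.

The gate receives all of this state if $Z_g>I_g$, and none of it if $Z_g<I_g$. It can be served in only one other state, whose probability is $\pi_g/3$. Therefore
$$Z_g>I_g\ \Rightarrow\ \dot q_g\le-M\pi_0,\qquad Z_g<I_g\ \Rightarrow\ \dot q_g\ge M\pi_0. \tag{8}$$

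Give copy gates level $1$, and give every other gate one more than the highest level of its inputs. The box $\mathcal B$ bounds each exit queue by $1$ and each $q_g$ by $X_g=3^{\mathrm{level}(g)}$.

A nonempty exit queue falls at rate at least $M$. So it stays at most $1$, and it is empty from time $1/M$ on.

Suppose that $q_g>X_g$. Then $Z_g\ge Mw(X_g)(X_g-1)$. For a copy gate, this exceeds $I_g$ when $M$ is large. For any other gate, induction on the level gives $I_g\le\frac23Mw(X_g)X_g<Z_g$. By (8), the box is invariant.

*Tracking.* Let
$$Z_g^*(x)=\sum_{(j,\ell):\,g\in\mathcal G_{j\ell}}\mu_{j\ell}\,d_\ell(x),\qquad \Delta=\frac{2\max_gX_g}{M\pi_0}.$$
We claim that a gate of level $k$ satisfies $Z_g(t)=Z^*_g(x(t))+O(1/M)$ for $t\ge(k+1)\Delta$.

By induction and the bound on $\dot x$, throughout $[t-\Delta,t]$ the value $I_g$ lies in a closed interval of length $O(1/M)$ around $Z_g^*(x(t))$. During this time the exit queue is empty. So $Z_g=Mw(q_g)q_g$ is a continuous, strictly increasing function of $q_g\in[0,X_g]$. By (8), $Z_g$ enters the interval within time $\Delta$ and cannot leave it. This proves the claim.

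Put $\tau=(nN+2)\Delta$. After time $\tau$, all gate bids are positive, and
$$Z_{\mathsf o_j}=\langle d,\mu_j\rangle+O(1/M)=\mu_0\langle d,\mathbf 1\rangle+\langle p,K_j\rangle+O(1/M).$$
The output gates meet at the hub, so the master state is divided among those with the highest bid. Let $\zeta_j$ be the share of $\mathsf o_j$. Then $\zeta$ has the required support.

*Accounting.* After time $\tau$, the state of $g$ is divided, without idling, between serving $g$ and serving all its inputs. Let $\theta_g\in[0,\pi_g]$ be the fraction of total time spent on the latter.

Let $\theta'_g$ be the fraction of time in which $g$ is served in its other state. Thus $\theta'_{\mathsf o_j}=\pi_0\zeta_j$, and $\theta'_{g'}=\theta_g$ when $g'$ is an input of $g$. The queue equation for $g$ reads
$$\theta_g=\theta'_g+\pi_g/3+\dot q_g/M. \tag{9}$$
Summing along the chains, we find that main link $\ell$ is served at rate
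$$s_\ell=\bar s+\pi_0\sum_j\zeta_j\mu_{j\ell}+\frac1M\sum_j\mu_{j\ell}\sum_{g\in\mathcal G_{j\ell}}\dot q_g .$$
The last term integrates to $O(1/M)$ over any interval, because $0\le q_g\le X_g$. Also, $x$ moves by $O(1/M)$ before time $\tau$. This proves (7).

*Admissibility.* Choose a constant $\zeta$ with $\sum_j\zeta_jK_j>0$. Define a static allocation by $\theta_g=\theta'_g+\pi_g/3-\epsilon$. It is feasible for small $\epsilon>0$, since $\theta'_g\le\pi_g/3$.

Each gate then receives $M\epsilon$ more than its arrival rate. The surplus on the main links is $\pi_0D^{-1}\sum_j\zeta_jK_j-O(\epsilon)$, which is strictly positive. Each exit link has mean capacity $2M$, which exceeds its load. ∎

### B. A Rotating Mode

We describe the main flows by a size $r\in\mathbb R$ and a complex amplitude $y$. Write $\rho=|y|$.

**Lemma 3.** *In each of the cases (P) and (B), there exist*

- *an integer $N$ and a real-linear map $\Phi:\mathbb R\times\mathbb C\to\mathbb R^{nN}$ with rational matrix,*
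- *rational points $\omega_1,\dots,\omega_J\in\mathbb R\times\mathbb C$,*
- *positive constants $\rho_0,a,b,\kappa_0,\epsilon_1$ with $a<\rho_0$, and a $C^1$ function $\chi$, equal to $\rho/\rho_0$ in case (P),*

*with the following properties. The vectors $\Phi\omega_j$ have a strictly positive convex combination. Put*
$$h=r-\chi(\rho),\qquad \mathcal D=\{(r,y):|\rho-\rho_0|\le a,\ |h|\le b\}.$$
*Whenever $(r,y)\in\mathcal D$ and $\|x-\Phi(r,y)\|\le2\epsilon_1$, we have*
$$x^f_i>\sum_{k>i}x^f_k\quad\text{for all }f\text{ and }1\le i\le n. \tag{10}$$
*If, moreover, $j$ maximizes $\langle p(x),\Phi\omega_j\rangle$ to within $\epsilon_1$, then the velocity $(\dot r,\dot y)=-\omega_j$ at $(r,y)$ satisfies:*

1. *$h\dot h<0$ if $|h|\ge b/2$;*
2. *in case (P), $\dot\rho\ge\kappa_0$;*
3. *in case (B), $(\rho-\rho_0)\dot\rho<0$ if $|\rho-\rho_0|\ge a/2$.*

*Proof.* *The mode.* In case (P), let $r_0=1$. In case (B), boundedness of $w$ gives $\int_1^\infty E(x)\,dx/x<\infty$, so $E$ falls below $\alpha_n$ at arbitrarily large arguments. The mean value theorem then gives a point $r_0$ with $E(r_0)>\alpha_n$ and $E'(r_0)<0$. In both cases, write $E_0=E(r_0)$.

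Take $u\in\mathbb R^n$ proportional to $(1,\epsilon,\dots,\epsilon^{n-1})$ with $|u|=1$, and put $L=\sqrt n\,\|u\|$. For small $\epsilon$, the vector $u$ satisfies the inequalities (10), and
$$E_0(L-1)>2. \tag{11}$$

Let $e_\pm$ be the unit vectors along $u/\|u\|\pm\mathbf 1/\sqrt n$. They are orthogonal. With $c_\pm=\sqrt{(1\pm1/L)/2}$, we have
$$u/\|u\|=c_+e_++c_-e_-,\qquad \mathbf 1/\sqrt n=c_+e_+-c_-e_- .$$
For the complex unit vector $z=\cos\phi\;e_-+\mathrm i\sin\phi\;e_+$, it follows that
$$\beta:=(z^*u)(\mathbf 1^{\mathsf T}z)=\tfrac12(1-L\cos2\phi)+\tfrac{\mathrm i}2\sqrt{L^2-1}\,\sin2\phi .$$
By (11), $1+E_0\operatorname{Re}\beta$ changes sign at some $\phi_0\in(0,\pi/2)$. At this angle, $\operatorname{Im}\beta>0$.

*Averaging over phases.* Spread the flows evenly around an ellipse by setting
$$\Phi_N(r,y)^f=ru+\operatorname{Re}\big(ye^{2\pi\mathrm if/N}z\big).$$
Let $F(x)=w(|x|)x$ and $F_\theta=F\big(ru+\rho\operatorname{Re}(e^{\mathrm i\theta}z)\big)$. Define
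$$G_0=\frac1{2\pi}\int_0^{2\pi}u^{\mathsf T}F_\theta\,d\theta,\qquad G_1=\frac1{2\pi\rho}\int_0^{2\pi}e^{-\mathrm i\theta}z^*F_\theta\,d\theta .$$
For $\omega=(\eta,v)$, convergence of Riemann sums gives
$$\frac1N\big\langle p(\Phi_N(r,y)),\Phi_N\omega\big\rangle\ \longrightarrow\ \Sigma(r,y;\omega):=\eta G_0+\operatorname{Re}(\bar vyG_1). \tag{12}$$
The convergence is uniform for bounded $\omega$ and for $(r,y)$ near $(r_0,0)$.

In the integral for $G_1$ we may replace $F_\theta$ by $F_\theta-F(ru)$. Since $F$ is $C^2$, both $G_0$ and $G_1$ are therefore $C^1$ in $(r,\rho,\phi)$ up to $\rho=0$. By (5), their values there are
$$G_0=rw(r)\|u\|^2,\qquad G_1=\tfrac12w(r)\big(1+E(r)\beta\big).$$
In particular $G_1\ne0$ near $(r_0,0,\phi_0)$, and we can define
$$H=|G_1|/G_0,\qquad \kappa=-\operatorname{Re}G_1/|G_1| .$$
At $\phi_0$ we have $1+E(r)\beta=1-E(r)/E_0+\mathrm iE(r)\operatorname{Im}\beta$. Hence, at $(r_0,0,\phi_0)$,
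$$\partial_r\log H=\frac{E'(r_0)}{E_0}-\frac1{r_0}<0,\qquad \partial_r\kappa=\frac{E'(r_0)}{E_0^2\operatorname{Im}\beta}. \tag{13}$$

*The base point.* The function $\phi\mapsto\kappa(r_0,0,\phi)$ changes sign at $\phi_0$. So for every small $\rho_0>0$ we can choose $\phi$, tending to $\phi_0$ as $\rho_0\to0$, such that
$$\kappa(r_0,\rho_0)=\rho_0^3\ \text{ in case (P)},\qquad \kappa(r_0,\rho_0)=0\ \text{ in case (B)}.$$

Put $\eta_0=\frac12\rho_0H(r_0,\rho_0)$, which is of order $\rho_0$. By (13), the equation $\rho H=2\eta_0$ defines a curve $r=\chi(\rho)$ through $(r_0,\rho_0)$. Its slope
$$\chi'(\rho_0)=-\frac{H+\rho_0\,\partial_\rho H}{\rho_0\,\partial_rH}$$
is positive and of order $1/\rho_0$. In case (P), $\rho H$ is homogeneous of degree zero, so $\chi(\rho)=\rho/\rho_0$.

Now fix $\rho_0$ small. Then $4|\chi'\kappa|<\eta_0$ at $(r_0,\rho_0)$. In case (B), $\partial_r\kappa$ is negative and bounded away from zero by (13), while $\partial_\rho\kappa$ is bounded. So we also have
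$$\tfrac{d}{d\rho}\,\kappa(\chi(\rho),\rho)=\chi'\,\partial_r\kappa+\partial_\rho\kappa<0\quad\text{at }\rho_0 .$$

Choose $a$ small, and then $b$ small. We obtain the following on $\mathcal D$.

- $\Phi_N(r,y)$ satisfies (10) for every $N$.
- $\rho H-2\eta_0$ has the sign of $-h$, and $4|\chi'\kappa|<\eta_0$.
- In case (P), $\kappa>0$.
- In case (B), $\kappa$ has the sign of $\rho_0-\rho$ wherever $|\rho-\rho_0|\ge a/2$.

*The menu.* Consider the two circles
$$\Omega=\{(\eta_0,v):|v|=1\}\cup\{(-\eta_0,v):|v|=2\}.$$
On each circle, $\Sigma$ is maximized by $v=|v|\,yG_1/|yG_1|$. The velocity $-\omega$ then gives
$$\dot\rho=-\operatorname{Re}(v\bar y)/\rho=|v|\,\kappa .$$

The maximum on the second circle minus the maximum on the first is $G_0(\rho H-2\eta_0)$. So if $h>0$, the first circle wins and $\dot h=-\eta_0-\chi'\kappa<0$. If $h<0$, the second circle wins and $\dot h=\eta_0-2\chi'\kappa>0$. Exact maximizers of $\Sigma$ over $\Omega$ therefore satisfy properties 1–3. In case (P) we take $\kappa_0=\frac12\min_{\mathcal D}\kappa$, so that all the inequalities are strict.

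By compactness, there is $\delta>0$ such that properties 1–3 hold for every $\omega$ within $\delta$ of $\Omega$ whose score is at least $\max_\Omega\Sigma-\delta$. Make the remaining choices in this order:

- a finite rational set $\{\omega_j\}$ close to $\Omega$ in Hausdorff distance, containing a pair $(\eta,\pm1)$ with $\eta>0$;
- a large $N$ in (12);
- a rational $\Phi$ close to $\Phi_N$;
- a small $\epsilon_1$.

Then (10) holds, and every index $j$ as in the statement has score at least $\max_\Omega\Sigma-\delta$. Finally, the average of $\Phi(\eta,1)$ and $\Phi(\eta,-1)$ is close to $\eta(u,\dots,u)$, so it is strictly positive. ∎

### C. Closing the Loop

Apply Lemma 2 with $K_j=\Phi\omega_j$, taking $\mathcal Q$ to be the closed $2\epsilon_1$-neighbourhood of $\Phi(\mathcal D)$. All pressures are positive on $\mathcal Q$ by (10).

Let $\mathcal U$ be the compact set of network states satisfying two conditions. The auxiliary part lies in $\mathcal B$. The main part is within $\epsilon_1$ of some $\Phi(r,y)$ with $\rho=\rho_0$ and $|h|\le b/2$.

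**Lemma 4.** *For large $M$, the fluid solutions starting in $\mathcal U$ behave as follows.*

- *In case (B), $x(t)\in\mathcal Q$ for all $t$.*
- *In case (P), there are $T,\gamma,\epsilon>0$, the same for all solutions, such that $x(t)\in\mathcal Q$ on $[0,T]$. Moreover, every nonnegative state within $\epsilon$ of $q(T)$ lies in $c\,\mathcal U$ for some $c\in[1+\gamma,2]$.*

*Proof.* Start a path $(r,y)(t)$ at the point given by the definition of $\mathcal U$. Keep it fixed until time $\tau$, and then give it velocity $-\pi_0\sum_j\zeta_j\omega_j$. Let $t^*$ be the first time at which the path reaches the boundary of $\mathcal D$, or $\|x-\Phi(r,y)\|$ reaches $2\epsilon_1$. By (7), up to time $t^*$,
$$\|x(t)-\Phi(r,y)(t)\|\le\epsilon_1+O(1/M)<2\epsilon_1. \tag{14}$$

For large $M$, every index used by $\zeta$ has properties 1–3 of Lemma 3. These properties pass to convex combinations of velocities. Hence $|h|\le b/2$ up to time $t^*$. In case (B) we also get $|\rho-\rho_0|\le a/2$, so $t^*=\infty$.

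In case (P), put
$$T=\frac{a}{2\pi_0\max_j\|\omega_j\|},\qquad \gamma=\frac{\pi_0\kappa_0T}{2\rho_0}.$$
Neither depends on $M$, and $t^*>T$. Once $\tau\le T/2$, the ratio $c=\rho(T)/\rho_0$ lies in $[1+\gamma,2]$. Since $h$ is homogeneous of degree one, the point $(r,y)(T)/c$ has $\rho=\rho_0$ and $|h|\le b/2$.

Take $M$ large and $\epsilon\le\gamma$ small, so that the $O(1/M)$ error in (14) plus $\epsilon$ is at most $\gamma\epsilon_1$. Dividing by $c$ then maps every nonnegative state within $\epsilon$ of $q(T)$ into $\mathcal U$. ∎

## V. Stability and Throughput Optimality

We begin with bounded weights.

**Theorem 2.** *Let $n\ge2$, and let all flows use a bounded continuous weight $w$ that is $C^2$ on $(0,\infty)$. The fluid model drains on every network with routes of at most $n$ hops, at every admissible rate, if and only if $\sup_xE(x)\le\alpha_n$.*

*If this condition fails, the counterexample can be taken node-exclusive. On it there are $c>0$ and initial states of size $O(R)$ such that QWDR with weight $w(\cdot/R)$ satisfies, for every fixed $T$,*
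$$\mathbb P\big(|Q(t)|\ge cR\text{ for all }t\le RT\big)\to1\quad\text{as }R\to\infty .$$

*Proof.* Sufficiency is Theorem 1. Necessity follows from case (B) of Lemma 4, because $\mathcal Q$ is compact and does not contain $0$. For the last statement, apply Lemma 1 to initial states in $R\,\mathcal U$. ∎

We now turn to fixed weights in the stochastic network.

**Definition 2.** The weights have *index* $\alpha\ge0$ if $w_f(x)/w(x)\to c_f\in(0,\infty)$ as $x\to\infty$, for some weight $w$ that is regularly varying with index $\alpha$. The latter means that $w(Rx)/w(R)\to x^\alpha$ as $R\to\infty$, for every $x>0$.

**Theorem 3.** *Let $n\ge2$.*

*(a) If $\alpha\le2/(\sqrt n-1)$, then QWDR with weights of index $\alpha$ is throughput optimal on every network with routes of at most $n$ hops.*

*(b) If $\alpha>2/(\sqrt n-1)$, there is a node-exclusive network with routes of at most $n$ hops and admissible Poisson arrivals on which the following holds. Whenever all flows use the same weight of index $\alpha$, every state of $Q(T_k)$ is transient. Starting from the empty network, $\liminf_{t\to\infty}|Q(t)|/t>0$ with positive probability.*

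*Proof.* Dividing all weights by $w(R)$ does not change the policy. The monotone functions $xw_f(Rx)/w(R)$ converge pointwise to the continuous function $c_fx^{1+\alpha}$, and hence uniformly on compact sets. So Lemma 1 applies with fluid weights $c_fx^\alpha$, whose elasticity is $\alpha$.

(a) The fluid model drains by Theorem 1. Choose $T$ such that $|q(t)|\le1/4$ for $t\ge T$ whenever $|q(0)|=1$. Let $R=|Q(0)|$, and let $T'$ be the first review time at or after $RT$. Lemma 1 on $[0,T+1]$ gives
$$\mathbb P\big(|Q(T')|>R/2\big)\to0,$$
uniformly over the initial state, as $R\to\infty$.

Review periods are logarithmic in the backlog, and arrivals have finite variance. Hence $\mathbb ET'=O(R)$, and $|Q(T')|/R$ is bounded in $L^2$. Consequently $\mathbb E|Q(T')|\le\frac34R$ for all $R$ above some $R_1$.

Iterating and summing a geometric series, we see that the mean time to reach $\{|Q|\le R_1\}$ at a review is $O(|Q(0)|)$. From inside this set, the backlog at the next review has finite mean. This proves stability.

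(b) Use the network of Lemma 4 in case (P), and suppose that the state at a review lies in $R\,\mathcal U$. By Lemmas 1 and 4, two things happen with probability $1-O(R^{-1}\log R)$:

- At the first review after a further $RT$ slots, the state lies in $cR\,\mathcal U$ for some $c\in[1+\gamma,2]$.
- Until then, the backlog stays above a fixed positive multiple of $R$.

Repeat this step using the strong Markov property. The scales grow geometrically, so the failure probabilities sum to less than $1/2$ if the initial scale is large. If no step fails, both the elapsed time and the backlog are comparable to the current scale. The backlog then grows linearly.

Next we show that $R\,\mathcal U$ can be reached from the empty state for large $R$. Let $x=\Phi(1,\rho_0)$. With positive probability, exactly $\lceil R|x^f|\rceil$ packets of each main flow arrive in the first slot, and no other packets arrive for any prescribed finite time.

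Take the hops of each main flow in order. For hop $i<n$, let its private channel state recur until $Q_i^f\le Rx_i^f$. By (10), the pressure of this hop stays positive until that happens. The resulting main state is $Rx+O(\log R)$, and the auxiliary queues are empty. This state lies in $R\,\mathcal U$.

The empty state is therefore transient. Finally, every nonempty state has a hop with positive pressure, so some channel state moves a packet forward. Thus the empty state can be reached from every state, and all states are transient. ∎

Although long routes destroy throughput optimality, the loss is bounded independently of their length.

**Theorem 4.** *On any network, QWDR with weights of index $\alpha$ is stable whenever $(1+\alpha/2)\lambda$ is admissible.*

*Proof.* As in Theorem 3(a), it suffices to show that the fluid solutions with weights $c_fx^\alpha$ and $|q(0)|=1$ tend to zero uniformly.

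If $q^f_{i+1}>q^f_i$, then hop $i$ is idle, and this difference cannot grow. So each term of
$$B(t)=\sum_f\sum_{i<n_f}(q^f_{i+1}-q^f_i)^+$$
is nonincreasing, and $B\le1$.

Consider $W=\frac12\sum_fc_f|q^f|^\alpha\|q^f\|^2$, which is comparable to $|q|^{2+\alpha}$. We have
$$\tfrac d{dt}|q^f|\le\lambda_f,\qquad \|q^f\|^2\le|q^f|\,(q_1^f+B),\qquad \sum_f\lambda_fp^f_1=\langle d,\boldsymbol\lambda\rangle .$$
Therefore
$$\dot W\le\Big(1+\frac\alpha2\Big)\langle d,\boldsymbol\lambda\rangle-\max_{s\in\Gamma}\langle d,s\rangle+CB|q|^\alpha\le-\epsilon|q|^{1+\alpha}+CB|q|^\alpha .$$
The last step is (4), applied to the rates $(1+\alpha/2)\lambda$. It follows that $|q(t)|\le C'$ for all $t$, with $C'$ independent of the solution.

If a term of $B$ is positive at time $t$, its hop has been idle on all of $[0,t]$. Then $\lambda_ft\le|q(t)|\le C'$. So $B=0$ after time $C'/\min_f\lambda_f$. From then on, $\dot W\le-\epsilon|q|^{1+\alpha}$, which proves the claim. ∎

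## VI. Numerical Examples

Table I lists the threshold for several route lengths. For $\alpha>0$, the weight $x^\alpha$ is throughput optimal on all networks with routes of at most $n$ hops exactly when $n\le(1+2/\alpha)^2$.

**Table I. Largest index that is throughput optimal on all networks with routes of at most $n$ hops**

| $n$ | 2 | 3 | 4 | 9 | 25 | 121 |
|---|---|---|---|---|---|---|
| $\alpha_n$ | $2+2\sqrt2\approx4.83$ | $1+\sqrt3\approx2.73$ | 2 | 1 | 0.5 | 0.2 |

The weight used in [1] is
$$w(x)=1+\frac{a_1}{1+e^{-a_2(x-\overline Q)}},$$
where $\overline Q$ is the target backlog. For fixed parameters it has index $0$. Theorem 3(a) therefore confirms that it is throughput optimal under exact maximization. The reason is that a fixed target disappears under fluid scaling.

The proof in [1] instead keeps $w$ state dependent in the fluid equations. This is the correct limit when $\overline Q$ grows with the scale and $a_2\overline Q$ is held fixed. That proof treats $\sum_f w(|q^f|)\langle q^f,\dot q^f\rangle$ as the derivative of a Lyapunov function. Theorem 2 shows that no such argument can work in general, because
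$$E(\overline Q)=\frac{a_1a_2\overline Q}{4+2a_1}.$$

The simulations in [1] take $a_1=0.2$ and $a_2=2$, so $E(\overline Q)=\overline Q/11$. This exceeds $\alpha_2$ once $\overline Q\ge54$, and the smallest target used there is $3.8\times45=171$. For each of these weights, some two-hop network therefore has a fluid solution that never drains at an admissible load. We do not claim this for the fifteen-node network simulated in [1].

There is also a simple safe range. Put $t=a_2(x-\overline Q)$. Since $w\ge1$ and $t\le\cosh^2(t/2)$,
$$E(x)\le\frac{a_1(a_2\overline Q+t)}{4\cosh^2(t/2)}\le\frac{a_1(1+a_2\overline Q)}4 .$$
By Theorem 1, the fluid model drains at every admissible load if each flow satisfies
$$a_1\big(1+a_2\overline Q^f\big)\big(\sqrt{n_f}-1\big)\le8 .$$

## VII. Conclusion

The number $2/(\sqrt n-1)$ is the exact limit on the steepness of end-to-end backlog weights over all networks with routes of at most $n$ hops. It decides throughput optimality for regularly varying weights, and fluid draining for bounded smooth ones. At or below it, the weight field is monotone, and no potential is needed for stability. Above it, many flows can oscillate out of phase and keep one another backlogged.

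Our unstable networks are large, and their fading is correlated across links. We have not determined whether the threshold changes when links fade independently, how close the fraction $2/(2+\alpha)$ is to the worst case, or how the oscillation under logistic weights affects stationary mean delay.
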